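\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yt}{\tilde{Y}}

\title{\bf Estimating survival-incorporated quantiles without rewarding death: impossibility results and efficiency bounds for time-varying treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival-incorporated quantiles rank death below every clinical outcome, so that a treatment cannot look better because patients die. We ask whether estimators can keep this property. An estimator is \emph{death-monotone} if replacing a participant's record by an earlier death never raises it. For a time-varying treatment with a logistic propensity score model, we show that no death-monotone estimator is consistent throughout the model unless the baseline treatment decisions determine the later weights. One unknown post-baseline intercept is enough for failure, which then occurs near every law with mortality bounded away from zero and a density bounded away from zero near the quantile. With unmodeled propensity scores and a support condition, a valid death-monotone upper confidence limit cannot asymptotically improve on the bound that allows arbitrary confounding after baseline. With known propensity scores, and under positivity, mortality and (for quantiles) density conditions, we derive the exact local asymptotic minimax bound for death-monotone estimators of quantiles and of bounded composite means. Explicit estimators attain it when covariates take finitely many values. For quantiles, the optimal estimator uses the \emph{true} post-baseline propensity scores. Finally, suppose that covariates take finitely many values and that propensity scores are known only to be at least $\varepsilon$. A composite mean then has a consistent death-monotone estimator if and only if the loss assigned to death shrinks by a factor $\varepsilon$ or faster with each visit survived.
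\end{abstract}

\section{Introduction}

\subsection{Background}

A clinical outcome is truncated by death when a participant dies before it can be measured. An analysis of survivors can then favor a treatment that kills its frailest recipients. Ranking death below all clinical outcomes removes this defect from the estimand \citep{lachin}, and the quantiles of the ranked composite are called survival-incorporated quantiles \citep{xiang23}.

\citet{xiang24} estimate these quantiles by inverse probability of treatment weighting (IPTW), for point and time-varying treatments. For a point treatment, they prove that estimating the propensity score lowers the asymptotic variance. This agrees with the theory for means \citep{rrz,hir}. Efficient and doubly robust methods are available for quantiles \citep{firpo,cheng}, for longitudinal means \citep{bang}, and for joint summaries of survival and quality of life \citep{martinussen}. \citet{zhao} review other estimands under truncation by death and propose new ones.

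A study reports an estimate, however, and the estimate need not treat death as the estimand does. The closest earlier work that we know concerns the Kaplan--Meier estimator. \citet{oakes} observed that it can decrease when a survival time is lengthened; see also \citet{nishikawa}. Such examples concern one estimator. They leave open whether another estimator avoids the anomaly, what avoiding it costs, and which estimands are affected. This article answers these questions for studies with finitely many visits. Our lower bounds cover all death-monotone estimators, without requiring regularity or asymptotic linearity.

\subsection{Motivating question}

Consider ten participants who start a statin and are all alive at the first follow-up visit. Five stop treatment at that visit. The other five continue, and their final cognitive scores are $10,20,30,40,50$. The IPTW estimate of the survival-incorporated median under continued treatment is $30$.

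Now suppose that the participants with scores $10$, $20$ and $30$ had died before the first visit. Each death receives weight $1$. The estimated probability of continuing falls to $2/7$, so the scores $40$ and $50$ receive weight $3.5$ each. The estimate becomes $40$. Three additional deaths have made the treatment look better. Can a different method prevent this?

Theorem~\ref{t1} shows that, for the usual propensity score models, no consistent method can. Theorem~\ref{t2} describes what a method that never rewards death can still learn. Theorem~\ref{t3} gives the exact cost in variance when the propensity scores are known. Theorem~\ref{t4} characterizes the composite means for which the conflict disappears.

Section~\ref{s2} gives the setting, definitions and assumptions. Section~\ref{s3} constructs the estimators, and Section~\ref{s4} states the theorems. Section~\ref{s5} evaluates the bounds in an example, and Section~\ref{s6} discusses their scope. All proofs are in the Appendix.

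\section{Setting, definition, and assumptions}\label{s2}

\subsection{Setting and notation}

There are visits $k=0,\dots,K+1$, with $K\ge1$. Write $T=k$ if a participant dies between visits $k-1$ and $k$, and $T=\infty$ if the participant is alive at visit $K+1$. At visit $k\le K$, a living participant has covariates $L_k$ measured and then receives a treatment $A_k\in\{0,1\}$. The history before this decision is $H_k=(\bar L_k,\bar A_{k-1})$. Survivors have a real score $Y$ at visit $K+1$. The composite $\Yt$ equals $Y$ for survivors and $-\infty$ otherwise.

The record $O$ is $(\bar L_{T-1},\bar A_{T-1},T)$ for a participant who dies and $(\bar L_K,\bar A_K,\infty,Y)$ for a survivor. We observe $N$ independent records with law $P$.

The regimen of interest is treatment at every visit; any other fixed regimen reduces to it by relabeling. A history of a living participant is \emph{adherent} if all its treatments equal $1$. Let $\pi_k=\pi_k(H_k)=P(A_k=1\mid H_k)$, with the convention $A_k=\pi_k=1$ for $k\ge T$. Put
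\[
W_{-1}=1,\qquad W_k=\prod_{j=0}^k\frac{A_j}{\pi_j},\qquad W=W_K,\qquad C=\prod_{j=0}^K A_j .
\]
Thus $C$ indicates adherence until death or the end of the study. For $0<\tau<1$, the survival-incorporated quantile is
\[
q=q(P)=\inf\{y\in\mathbb R:G(y)\le1-\tau\},\qquad G(y)=E(W\one_{\Yt>y}).
\]

We also consider composite means $\mu(P)=E(WU)$. The utility $U$ equals $u_T$ for a participant who dies and $u(Y)$ for a survivor, where
\[
u_1\le\dots\le u_{K+1}\le u(y)\le\bar u<\infty
\]
and some score has utility $\bar u$. Examples are the survival probability and the restricted mean number of visits survived. For real $y$, $G(y)$ is also a composite mean, with all $u_k=0$.

\subsection{Definition of a death-monotone estimator}

For $1\le k\le\min(T,K+1)$, let $O^{[k]}=(\bar L_{k-1},\bar A_{k-1},k)$. This is the record $O$ cut short by a death between visits $k-1$ and $k$.

\begin{definition}
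A statistic with values in $[-\infty,\infty]$ is death-monotone if, in every data set, replacing one record $O_i$ by some $O_i^{[k]}$ does not increase it.
\end{definition}

For a point treatment, IPTW quantiles are death-monotone, because death cannot change the weights. The difficulty arises when death can precede a treatment decision.

\subsection{Assumptions}

Under consistency, no unmeasured confounding and positivity, $q(P)$ and $\mu(P)$ are the quantile and mean under the regimen \citep{robins86,xiang24}. The first two assumptions do not restrict $P$, since any $P$ can be generated by a sequentially randomized experiment. We therefore work with the observed law. Assumption~\ref{a1} holds throughout; the others are imposed where stated.

\begin{assumption}[Positivity]\label{a1}
The $\pi_k$ are bounded away from zero on adherent histories.
\end{assumption}

\begin{assumption}[Propensity score model]\label{a2}
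For living participants, $\operatorname{logit}\pi_k=\theta^\top g_k(H_k)$, $k=0,\dots,K$. The functions $g_k$ are known and bounded, and $\theta$ is an unknown interior point of a compact set $\Theta\subset\mathbb R^p$.
\end{assumption}

\begin{condition}[Mortality]\label{c1}
For some $c>0$, $d_k:=P(T=k+1\mid H_k,A_k)\ge c$ on $\{T>k\}$, $k=0,\dots,K$.
\end{condition}

\begin{condition}[Density]\label{c2}
The quantile $q$ is finite, and on a neighborhood of $q$ the distribution function $1-G$ has a density $f$ that is bounded away from zero.
\end{condition}

\section{Death-monotone estimation}\label{s3}

\subsection{Survival-incorporated quantiles}

Define
\begin{equation}\label{qhat}
\hat q=\inf\{y\in\mathbb R:\hat G(y)\le1-\tau\},\qquad \hat G(y)=\frac1N\sum_{i=1}^N\hat W_i\one_{\Yt_i>y},
\end{equation}
where each propensity score function in $\hat W_i$ is known or is fitted from the baseline pairs $(L_{0,i},A_{0,i})$ alone. A death replaces one nonnegative term of $\hat G$ by zero and changes no other term. Hence $\hat q$ is death-monotone. Unlike the estimator of \citet{xiang24}, it does not normalize the weights.

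We use two versions. The estimator $\hat q_{\rm base}$ takes all propensity scores from Assumption~\ref{a2}, at a maximizer over $\Theta$ of the likelihood of the baseline treatments. The estimator $\hat q_{\rm known}$, for $L_0$ with finitely many values, uses the true $\pi_1,\dots,\pi_K$ and estimates $\pi_0$ by the treated fraction in each stratum.

\subsection{Composite means}

Suppose that all covariates take finitely many values. For an adherent history $h$ at visit $k$, let $n=n(h)$ count the participants with $H_k=h$. Let $a=a(h)$ count those among them with $A_k=1$, and let $b=n-a$.

\emph{Known propensity scores.} Put $\delta_k=u_{k+1}-u_k$ and $\omega=\{1-\pi_k(h)\}/\pi_k(h)$. We define nonnegative quantities $X(h)$ and $R(h)$ by backward recursion. At visit $K$, $X(h)$ is the sum of $U_i-u_{K+1}$ over the $a$ participants who continue. At visit $k<K$, $X(h)$ is the sum of $R(h')$ over the adherent histories $h'$ at visit $k+1$ that extend $h$. At visit $k\ge1$,
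\begin{equation}\label{rec}
R(h)=\delta_kb+X+\inf\Big\{x+\frac{\delta_k bX}{x}:\ x>0,\ x\ge\delta_ka,\ x\ge\omega X\Big\}.
\end{equation}
With $0/0=0$, the estimator is
\begin{equation}\label{muhat}
\hat\mu_{\rm known}=u_1+\frac1N\sum_{h\text{ at visit }0}n(h)\frac{X(h)}{a(h)}.
\end{equation}
The right side of \eqref{rec} is nondecreasing in $a$, $b$ and $X$. An earlier death leaves the baseline counts unchanged, and it can only lower the later counts and the sums at visit $K$. Hence $\hat\mu_{\rm known}$ is death-monotone.

\emph{Unknown propensity scores.} Given $\varepsilon_0,\dots,\varepsilon_K\in(0,1)$, compute weights $\hat W_i$ from $\hat\pi_k(h)=\max(a/n,\varepsilon_k)$, and set
\begin{equation}\label{mutrunc}
\hat\mu_{\rm est}=\bar u-\frac1N\sum_{i=1}^N\hat W_i(\bar u-U_i).
\end{equation}
Theorem~\ref{t4} determines when this estimator is death-monotone.

\section{Statistical properties of death-monotone estimators}\label{s4}

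Under Assumption~\ref{a2}, call $P$ \emph{baseline-determined} if every $v\in\mathbb R^p$ with $v^\top g_0=0$ almost surely also satisfies
\[
v^\top g_1=\dots=v^\top g_K=0\quad\text{almost surely on }\{C=1,\ \Yt>q\}.
\]
Under Condition~\ref{c2}, this fails whenever some post-baseline visit has its own intercept, or the model has a coefficient for the previous treatment.

\begin{theorem}[Consistency]\label{t1}
Let $P$ satisfy Assumption~\ref{a2} and Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}
\item[(i)] Suppose that $P$ is not baseline-determined, and let $\eta>0$. There is a random rule that replaces a record by an earlier death with probability at most $\eta$, and otherwise leaves it unchanged, such that the resulting law $P'$ satisfies the same assumption and conditions, and
\[
P'(T<\infty)>P(T<\infty),\qquad q(P')>q(P).
\]
Apply the rule independently to each record. With probability tending to one, any estimator that is consistent at $P$ and $P'$ increases by at least $\{q(P')-q(P)\}/2$. In particular, no death-monotone estimator is consistent at both laws.
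\item[(ii)] If $P$ is baseline-determined, the death-monotone estimator $\hat q_{\rm base}$ is consistent at $P$.
\end{enumerate}
\end{theorem}

Part (i) applies to IPTW and to every doubly robust estimator, since these are consistent throughout the model. It also applies to treatment comparisons when each baseline arm has its own post-baseline intercept. The rule in the proof can then be confined to participants with $A_0=1$, so the quantile under no treatment does not move.

We next drop the propensity score model. Define $q^+$ and $q^-$ like $q$, with $G$ replaced by
\[
G^+(y)=1-E(W_0C\one_{\Yt\le y}),\qquad G^-(y)=E\{P(\Yt>y\mid L_0,C=1)\},
\]
and with $\inf\emptyset=\infty$. The quantile $q^+$ ranks everyone who stops treatment above all scores. It is the best-case bound in the sense of \citet{manski}, which needs no assumption on confounding after baseline. The quantile $q^-$ is the target of a complete-case analysis standardized to the baseline covariates.

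Call an upper confidence limit $\hat q^{\,+}$ \emph{valid} if $\liminf_N Q\{\hat q^{\,+}\ge q(Q)\}\ge1-\alpha$ for each law $Q$ satisfying Assumption~\ref{a1}. Define valid lower limits analogously. Uniformity in $Q$ is not required.

\begin{theorem}[Confidence limits with unmodeled propensity scores]\label{t2}
\leavevmode
\begin{enumerate}
\item[(i)] Let $y<q^+(P)$ be real, and suppose that $P(C=1,\Yt>y\mid H_k)$ is bounded away from zero on adherent histories. Every valid death-monotone upper limit satisfies $\liminf_NP(\hat q^{\,+}>y)\ge1-\alpha$.
\item[(ii)] If covariates are measured only at baseline, every valid death-monotone lower limit satisfies $\liminf_NP\{\hat q^{\,-}\le q^-(P)\}\ge1-\alpha$.
\item[(iii)] Let $L_0$ take finitely many values. There is a valid death-monotone upper limit that converges in probability to $q^+$ whenever $G^+=1-\tau$ has at most one solution. In the setting of (ii), there is a valid death-monotone lower limit that converges in probability to $q^-$.
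\end{enumerate}
\end{theorem}

Under the support condition in (i), assuming no unmeasured confounding after baseline thus gives a death-monotone upper limit no identifying power.

Now suppose that the propensity scores are known. On adherent histories, let
\[
m_k=E\Big(U\prod_{j=k+1}^K\frac{A_j}{\pi_j}\ \Big|\ H_k,A_k=1\Big)\in[u_{k+1},\bar u]
\]
be the expected utility under continued treatment. Define
\begin{equation}\label{cap}
z_0=m_0,\qquad z_k=\min(m_k,\kappa_k),\qquad \kappa_k=u_k+\frac{u_{k+1}-u_k}{1-\pi_k}\quad(k\ge1),
\end{equation}
and
\begin{equation}\label{psi}
\Psi(O)=WU+\sum_{k=0}^K(W_{k-1}-W_k)z_k .
\end{equation}
Terms at visits after death or after the first deviation vanish. With $m_k$ in place of $z_k$, \eqref{psi} is the usual uncentered efficient influence function \citep{rrz,bang}. Write $\Psi_{\rm eff}$ for that function and $V_{\rm eff}$ for its variance. We show in the Appendix that $\Psi$ has variance
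\begin{equation}\label{V}
V=V_{\rm eff}+\sum_{k=1}^KE\Big[\one_{T>k}\,W_{k-1}^2\,\frac{1-\pi_k}{\pi_k}\,(m_k-\kappa_k)_+^2\Big].
\end{equation}
Let $\mathcal N_N(B)$ be the set of laws $Q$ that have the same propensity scores as $P$ and satisfy $|dQ/dP-1|\le B/\sqrt N$.

\begin{theorem}[Efficiency bound with known propensity scores]\label{t3}
Let the propensity scores of living participants be bounded away from $0$ and $1$, let Condition~\ref{c1} hold, and suppose $V>0$. Let $\ell$ be bounded, continuous and nondecreasing on $[0,\infty]$ with $\ell(0)=0$, and let $Z$ be standard normal.
\begin{enumerate}
\item[(i)] Every sequence of death-monotone estimators $\hat\mu$ satisfies
\begin{equation}\label{lam}
\lim_{B\to\infty}\liminf_{N\to\infty}\sup_{Q\in\mathcal N_N(B)}E_Q\,\ell\big(\sqrt N|\hat\mu-\mu(Q)|\big)\ \ge\ E\,\ell(\sqrt V|Z|).
\end{equation}
\item[(ii)] Suppose also that Condition~\ref{c2} holds with $f$ continuous at $q$. Then \eqref{lam} holds for death-monotone estimators of $q(Q)$, with $V$ replaced by $V/f(q)^2$. Here $V$ is computed for $U=\one_{\Yt>q(P)}$, so that $\kappa_k=0$ for all $k\ge1$.
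\item[(iii)] Each bound is attained by a death-monotone estimator constructed for the given $P$. If $L_0$ takes finitely many values, $\hat q_{\rm known}$ attains (ii) at every such $P$. If all covariates take finitely many values, $\hat\mu_{\rm known}$ attains (i) at every such $P$.
\end{enumerate}
\end{theorem}

For quantiles, the sum in \eqref{V} is strictly positive, and it is the whole gain from post-baseline augmentation. In ordinary efficiency theory, knowing the propensity scores does not change the bound. For death-monotone estimators, this knowledge makes consistency possible, and the true post-baseline scores are the optimal ones to use.

For a composite mean, death-monotonicity has no first-order cost exactly when, almost surely on adherent histories at visits $k\ge1$,
\[
(1-\pi_k)(m_k-u_k)\le u_{k+1}-u_k .
\]
In words, the probability of stopping times the expected remaining utility must not exceed the utility of surviving one more interval. The capping in \eqref{cap} is analogous to the clipping of influence functions in robust statistics \citep{hampel}, and \eqref{lam} has the form of the bound of \citet{hajek}.

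\begin{theorem}[Composite means with estimated propensity scores]\label{t4}
Let all covariates take finitely many values, and fix $\varepsilon_0,\dots,\varepsilon_K\in(0,1)$. Consider all laws with $\pi_k\ge\varepsilon_k$ on adherent histories. A death-monotone estimator of $\mu$ that is consistent at all these laws exists if and only if
\begin{equation}\label{disc}
\bar u-u_{k+1}\le\varepsilon_k(\bar u-u_k),\qquad k=1,\dots,K.
\end{equation}
When \eqref{disc} holds, $\hat\mu_{\rm est}$ is such an estimator. At laws with $\pi_k>\varepsilon_k$ on all adherent histories, it is asymptotically linear with the efficient influence function $\Psi_{\rm eff}-\mu$.
\end{theorem}

Condition \eqref{disc} requires discounting the future at least as fast as participants may leave the regimen. It implies $\bar u-u_{K+1}\le(\bar u-u_1)\prod_{k=1}^K\varepsilon_k$. With a common $\varepsilon$, the final score can therefore occupy at most a fraction $\varepsilon^K$ of the utility scale.

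The survival probability violates \eqref{disc}. Reading $A_k=0$ as loss to follow-up, we conclude that the anomaly of \citet{oakes} is shared by every estimator of a survival probability that is consistent under independent censoring with an unknown distribution.

\section{Numerical illustration}\label{s5}

Consider the time-varying design in Section 5.2 of \citet{xiang24}, with regimen $(1,1)$ and $\tau=1/2$. The true median is $0.751$. Evaluating the formulas at that design gives the following asymptotic variances, each multiplied by $f(q)^2$.
\begin{center}
\begin{tabular}{|l c|}
\hline
Unrestricted efficiency bound, $V_{\rm eff}$ & $0.48$\\
Death-monotone bound, $V$, attained by $\hat q_{\rm known}$ & $0.58$\\
Normalized IPTW with true propensity scores, $E(W^2)/4$ & $0.76$\\
\hline
\end{tabular}
\end{center}
With known propensity scores, never rewarding death costs about $21\%$ in variance. With unmodeled propensity scores the cost is much greater. Here $q^+\approx1.99$, so no valid death-monotone upper limit can converge to a value below about $1.99$.

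\section{Discussion}\label{s6}

Ranking death last prevents the estimand from rewarding death. With time-varying treatments, this protection generally cannot be passed on to a consistent estimator. Our results give three ways to recover it: know the post-baseline propensity scores, learn them from baseline decisions, or use a composite that gives enough credit for time alive.

The theorems do not say that IPTW is inconsistent under its assumptions. Death-monotonicity compares data sets, and the rules in our proofs select records using treatments received after the new time of death. An analyst may decide to give up the property, and the theorems show what is gained by doing so.

We have treated finitely many visits and data that end at death. Designs in which potential censoring times are also recorded for the dead contain more information and are not covered. The estimators that attain the bounds without knowledge of $P$ need finitely many covariate values (only at baseline, for quantiles). We have not determined the lower limit in Theorem~\ref{t2} when covariates vary over time.

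\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

Write $Q'\preceq Q$ if a record with law $Q'$ can be obtained from one with law $Q$ by a random rule that either keeps $O$ or replaces it by some $O^{[k]}$. Applying the rule independently to all $N$ records shows that
\begin{equation}\label{order}
Q'\preceq Q\quad\Longrightarrow\quad\text{a death-monotone statistic is stochastically no larger under }Q'.
\end{equation}

\subsection{Proof of Theorem \ref{t1}: consistency}

\emph{Part (i).} Choose $v$ that violates the definition of a baseline-determined law. For small real $s$ and $k=1,\dots,K$, put
\[
x_k=s\,v^\top g_k(H_k),\qquad \rho_k=\exp\{A_kx_k-(x_k)_+\}.
\]
Then $0\le1-\rho_k=O(|s|)$ uniformly. Alter each record at most once, as follows.
\begin{itemize}
\item If $T=k+1$ with $1\le k\le K$, replace $O$ by $O^{[k]}$ with probability $(1-\rho_k)/d_k$.
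\item If $T=\infty$ and $C=1$, replace $O$ by $O^{[K+1]}$ with probability $\zeta$, where $0<\zeta<|s|$.
\end{itemize}
By Condition~\ref{c1}, these probabilities are at most $\min(\eta,1)$ for small $|s|$. The second step strictly increases the probability of death.

Fix $1\le k\le K$. A participant originally alive at visit $k$ remains so, with the same $(H_k,A_k)$, unless $T=k+1$ and the record is altered. The distribution of $(H_k,A_k)$ restricted to $\{T>k\}$ is therefore multiplied by
\[
1-d_k\,\frac{1-\rho_k}{d_k}=\rho_k .
\]
This multiplies the odds of $A_k=1$ given $H_k$ by $e^{x_k}$. The baseline distribution is unchanged, and $v^\top g_0=0$ almost surely. Hence $P'$ satisfies Assumption~\ref{a2} with parameter $\theta+sv$. Its conditional death probabilities are at least $d_k-(1-\rho_k)\ge c/2$ for $k\ge1$, and at least $d_0$ for $k=0$. So Condition~\ref{c1} holds for $P'$.

The distribution of the records of adherent survivors is multiplied by $1-\zeta$. Thus $G_{P'}(y)=(1-\zeta)\Gamma(s,y)$, where
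\[
\Gamma(s,y)=E_P\Big[C\one_{\Yt>y}\prod_{k=0}^K\big\{1+e^{-(\theta+sv)^\top g_k}\big\}\Big].
\]
The product expands into a positive combination of exponential functions of $s$. It is convex, and it is strictly convex if some $v^\top g_k\ne0$. By the choice of $v$, $\Gamma(\cdot,q)$ is strictly convex. Condition~\ref{c2} gives $\Gamma(0,q)=1-\tau$. Therefore
\[
\max\{\Gamma(s,q),\Gamma(-s,q)\}>1-\tau\qquad(s\ne0).
\]
Choose the sign of $s$ accordingly, and then choose $\zeta$ so small that $G_{P'}(q)>1-\tau$. Right-continuity gives $q(P')>q$.

On the real line, the weighted score distribution under $P'$ has density $1+O(|s|)$, uniformly, with respect to that under $P$. Hence $q(P')\to q$ as $s\to0$, and Condition~\ref{c2} holds for $P'$ when $|s|$ is small. The original and altered samples consist of independent draws from $P$ and $P'$, respectively. The claims about estimators follow.

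\emph{Part (ii).} The expected baseline log likelihood is maximized exactly on
\[
\Theta_0=\{\theta'\in\Theta:(\theta'-\theta)^\top g_0=0\text{ almost surely}\}.
\]
The log likelihood and the weights $W(\theta')$ are bounded and uniformly Lipschitz in $\theta'\in\Theta$, so the uniform law of large numbers applies to both. In particular, the distance from the fitted parameter to $\Theta_0$ tends to zero in probability.

Let $\theta'\in\Theta_0$. Since $P$ is baseline-determined, $W(\theta')=W$ almost surely on $\{\Yt>q\}$. Also $W(\theta')\ge C$. For $t>0$, Condition~\ref{c2} now gives
\begin{align*}
E\{W(\theta')\one_{\Yt>q+t}\}&=G(q+t)<1-\tau,\\
E\{W(\theta')\one_{\Yt>q-t}\}&\ge1-\tau+P(C=1,\ q-t<\Yt\le q)>1-\tau.
\end{align*}
These bounds are uniform on $\Theta_0$. Hence $\hat G(q+t)<1-\tau<\hat G(q-t)$ with probability tending to one. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}: confidence limits}

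We use the identity $E(W\mid L_0)=1$, which holds under Assumption~\ref{a1}.

\emph{Part (i).} Replace every record with $C=1$ and $\Yt\le y$ by $O^{[1]}$, and call the resulting law $P'\preceq P$. The baseline propensity score is unchanged. Records with $C=1$ and $\Yt>y$ are kept, so $\pi_k'\ge P(C=1,\Yt>y\mid H_k)$ on adherent histories for $k\ge1$. Thus $P'$ satisfies Assumption~\ref{a1}.

The event $\{C=1,\Yt\le y\}$ contains the same participants as before, but now all of them have $T=1$ and weight $W_0$. Therefore $G_{P'}(y)=G^+(y)>1-\tau$, and $q(P')>y$. By \eqref{order},
\[
P(\hat q^{\,+}>y)\ge P'(\hat q^{\,+}>y)\ge P'\{\hat q^{\,+}\ge q(P')\}.
\]
Validity at $P'$ gives the result.

\emph{Part (ii).} On adherent histories, $\pi_k$ is now a function of $L_0$. Write $\Pi(L_0)$ for the product of these $K+1$ functions. Since $W\le C/\Pi$, we have
\begin{equation}\label{Pi}
P(C=1\mid L_0)\ge\Pi(L_0).
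\end{equation}
Replace each record with $C=1$ and $T\le K$ by the record with the same $L_0$, treatment at all visits, and $T=K+1$. The resulting law $P'$ satisfies $P\preceq P'$.

Under $P'$, nobody dies while adherent before visit $K$. The product of its propensity scores along the adherent history is therefore $P(C=1\mid L_0)$. By \eqref{Pi}, $P'$ satisfies Assumption~\ref{a1}. Moreover $G_{P'}=G^-$, so $q(P')=q^-(P)$. Validity at $P'$ and \eqref{order} give the result.

\emph{Part (iii).} Since $W\ge W_0C$, we have $G\le G^+$ and $q\le q^+$. In the setting of (ii), $G(y)=E(C\one_{\Yt>y}/\Pi)$, so \eqref{Pi} gives $G\ge G^-$ and $q\ge q^-$.

Let $\#_l$ count participants in the stratum $L_0=l$, and let $n_l$ be the stratum size. With $0/0=0$, define
\[
\hat G^+(y)=1-\sum_l\frac{n_l}N\frac{\#_l(C=1,\Yt\le y)}{\#_l(A_0=1)},\qquad
\hat G^-(y)=\sum_l\frac{n_l}N\frac{\#_l(C=1,\Yt>y)}{\#_l(C=1)}.
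\]
An earlier death cannot lower $\#_l(C=1,\Yt\le y)$ or $\#_l(C=1)$, and it cannot raise $\#_l(C=1,\Yt>y)$. Both functions are therefore death-monotone at each $y$. By the Dvoretzky--Kiefer--Wolfowitz inequality within strata, $\sup_y|\hat G^\pm(y)-G^\pm(y)|=O_P(N^{-1/2})$. The limits
\[
\hat q^{\,\pm}=\inf\{y:\hat G^\pm(y)\le1-\tau\mp N^{-1/3}\}
\]
are death-monotone, and they satisfy $\hat q^{\,+}\ge q^+$ and $\hat q^{\,-}\le q^-$ with probability tending to one. Hence they are valid. Finally, $G^-(y)>1-\tau$ for $y<q^-$, and under the stated hypothesis $G^+(y)<1-\tau$ for $y>q^+$. This gives convergence. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}: the efficiency bound}

Put $\phi=\Psi-\mu(P)$. For a bounded function $\xi$ of the record, define on $\{T>k\}$
\[
\Delta_k\xi=E(\xi\mid H_k,A_k=1)-E(\xi\mid H_k,A_k=0).
\]

\emph{Step 1: properties of $\Psi$.} The $k$th summand in \eqref{psi} has conditional mean zero given $H_k$ under any law $Q$ with the given propensity scores. Hence
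\begin{equation}\label{unb}
E_Q\Psi=\mu(Q).
\end{equation}
Under $P$, $E(\Psi\mid H_k,A_k)$ is $W_k(m_k-z_k)$ plus a function of $H_k$. Thus
\begin{equation}\label{gam}
\Delta_k\Psi=\gamma_k:=\frac{W_{k-1}}{\pi_k}(m_k-z_k)\ge0,\qquad\gamma_0=0,
\end{equation}
where $\gamma_k=0$ on nonadherent histories. Likewise $\Delta_k\Psi_{\rm eff}=0$. In the decomposition
\[
\Psi=\Psi_{\rm eff}+\sum_{k=1}^K(W_k-W_{k-1})(m_k-z_k),
\]
the summands are martingale differences, and they are uncorrelated with $\Psi_{\rm eff}$ because $\Delta_k\Psi_{\rm eff}=0$. This proves \eqref{V}.

For $1\le k\le K$ and $T>k$, substitution into \eqref{psi} gives
\begin{equation}\label{step}
\Psi(O^{[k+1]})-\Psi(O^{[k]})=
\begin{cases}
W_{k-1}(z_k-u_k),&A_k=0,\\
W_k(1-\pi_k)(\kappa_k-z_k),&A_k=1.
\end{cases}
\end{equation}
Both expressions are nonnegative. For a survivor, $\Psi(O)-\Psi(O^{[K+1]})=W(U-u_{K+1})\ge0$. So $\Psi$ is death-monotone.

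\emph{Step 2: a decomposition of $\phi$.} We split $\phi$ into a score that preserves the propensity scores and a direction that only postpones deaths. For $k=1,\dots,K$, let
\[
e_k=\frac{\one_{T=k+1}A_k\gamma_k}{d_k},\qquad
\bar e_k=\frac{\one_{T=k}\,E(e_k\mid H_{k-1},A_{k-1})}{d_{k-1}} .
\]
These functions are nonnegative, and they are bounded by Condition~\ref{c1}. A record with $T=k$ is determined by $(H_{k-1},A_{k-1})$. The measure $\bar e_kP$ is therefore the image of $e_kP$ under $O\mapsto O^{[k]}$. Put
\[
\chi=\sum_{k=1}^K(e_k-\bar e_k),\qquad\xi=\phi-\chi .
\]
Both have mean zero. We compute $\Delta_j(e_k-\bar e_k)$ in three cases.
\begin{itemize}
\item For $j<k$ it is zero, because $e_k-\bar e_k$ vanishes on $\{T<k\}$ and has conditional mean zero given $(H_{k-1},A_{k-1})$.
\item For $j=k$ it is $\gamma_k$, because $\bar e_k$ vanishes on $\{T>k\}$.
\item For $j>k$ it is zero, because both functions vanish on $\{T>j\}$.
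\end{itemize}
By \eqref{gam}, $\Delta_j\xi=0$ for all $j$. Bayes' rule then shows that $(1+s\xi)P$ has the same propensity scores as $P$ for small $|s|$.

Where $e_k>0$, we have $T=k+1$, $A_k=1$ and $z_k=\kappa_k$. By \eqref{step},
\[
E\{\phi(e_k-\bar e_k)\}=E\big[e_k\{\Psi(O)-\Psi(O^{[k]})\}\big]=0 .
\]
Hence $E(\phi\xi)=V$. For fixed real $t$ and large $N$, define
\[
Q_t=\Big(1+\frac{t\,\xi}{V\sqrt N}\Big)P .
\]
By \eqref{unb}, $\mu(Q_t)=\mu(P)+t/\sqrt N$. For each $M$, the laws $Q_t$ with $|t|\le M$ lie in $\mathcal N_N(B)$ for some $B$ that does not depend on $N$.

\emph{Step 3: comparison with an auxiliary law.} Fix $t$ and $r>0$, and let
\[
Q^*=Q_t+\frac{2r}{V\sqrt N}\,\phi P=Q_{t+2r}+\frac{2r}{V\sqrt N}\,\chi P .
\]
For large $N$, this is a probability law whose density with respect to $P$ is at least $1/2$. It need not have the given propensity scores. For each $k$, move the mass $2re_kP/(V\sqrt N)$ from $O$ to $O^{[k]}$. This is possible for large $N$, and it turns $Q^*$ into $Q_{t+2r}$. Thus $Q_{t+2r}\preceq Q^*$.

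The ratio $dQ^*/dQ_t$ equals $1+2r\phi/(V\sqrt N)+O(1/N)$ uniformly, and it has mean one under $Q_t$. By a Taylor expansion and the triangular central limit theorem, the log likelihood ratio of the sample is asymptotically normal with variance $4r^2/V$. Its limiting mean is $-2r^2/V$ under $Q_t$ and $2r^2/V$ under $Q^*$. By the Neyman--Pearson lemma, any sample events $\mathcal E_N$ satisfy
\[
\liminf_N\{Q_t(\mathcal E_N)+Q^*(\mathcal E_N^c)\}\ge2\Phi(-r/\sqrt V),
\]
where $\Phi$ is the standard normal distribution function.

Let $Z_N$ be any death-monotone statistic, and take $\mathcal E_N=\{Z_N>t+r\}$. By \eqref{order}, $Q^*(\mathcal E_N^c)\le Q_{t+2r}(\mathcal E_N^c)$. Therefore
\[
\liminf_N\big[Q_t(Z_N-t>r)+Q_{t+2r}\{Z_N-(t+2r)\le-r\}\big]\ge2\Phi(-r/\sqrt V).
\]
For $r<M$, integrate over $t\in[-M,M-2r]$. Fatou's lemma gives
\[
\liminf_N\frac1{2M}\int_{-M}^MQ_t(|Z_N-t|\ge r)\,dt\ge\Big(1-\frac rM\Big)2\Phi(-r/\sqrt V).
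\]
Now integrate with respect to $d\ell(r)$, apply Fatou's lemma again, and let $M\to\infty$. We obtain
\begin{equation}\label{key}
\lim_{M\to\infty}\liminf_N\sup_{|t|\le M}E_{Q_t}\ell(|Z_N-t|)\ge E\,\ell(\sqrt V|Z|).
\end{equation}
The choice $Z_N=\sqrt N\{\hat\mu-\mu(P)\}$ proves (i).

\emph{Step 4: quantiles.} Take $U=\one_{\Yt>q}$, so that $\mu(Q)=G_Q(q)$. Uniformly over $Q\in\mathcal N_N(B)$ and bounded $x$, continuity of $f$ at $q$ gives
\[
G_Q(q+x/\sqrt N)=\mu(Q)-f(q)x/\sqrt N+o(N^{-1/2}).
\]
Since $\mu(Q)-\mu(P)=O(N^{-1/2})$ and $\mu(P)=1-\tau$, it follows that
\begin{equation}\label{qexp}
f(q)\sqrt N\{q(Q)-q\}=\sqrt N\{\mu(Q)-\mu(P)\}+o(1)
\end{equation}
uniformly on $\mathcal N_N(B)$. Apply \eqref{key} to $Z_N=f(q)\sqrt N(\hat q-q)$ and the loss $x\mapsto\ell\{x/f(q)\}$. This loss is uniformly continuous, so the remainder in \eqref{qexp} has no effect on the limit. This proves (ii).

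\emph{Step 5: a criterion for attainment.} It suffices to show that an estimator is asymptotically linear under $P$, with influence function $\phi$ for the mean or $\phi/f(q)$ for the quantile. Indeed, let $Q_N\in\mathcal N_N(B)$. The sample likelihood ratio has second moment at most $(1+B^2/N)^N$, so the remainder is also negligible under $Q_N$. The triangular central limit theorem, \eqref{unb} and \eqref{qexp} then give the same centered normal limit along every such sequence. This gives equality in the bound.

The death-monotone estimator $N^{-1}\sum_i\Psi(O_i)$ therefore attains (i).

For the quantile, use the inversion in \eqref{qhat} with
\[
\hat G(y)=\frac1N\sum_i\{W_i\one_{\Yt_i>y}+(1-W_{0,i})m_0(L_{0,i})\}.
\]
The second term depends only on baseline data, so the estimator is death-monotone. Since $z_k=0$ for $k\ge1$, $\hat G(q)$ is the sample mean of $\Psi$. For fixed $x$, the increment of $\hat G$ from $q$ to $q+x/\sqrt N$ has variance $o(1/N)$. Hence
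\begin{equation}\label{Gexp}
\sqrt N\{\hat G(q+x/\sqrt N)-(1-\tau)\}=\frac1{\sqrt N}\sum_i\phi(O_i)-f(q)x+o_P(1).
\end{equation}
As $\hat G$ is nonincreasing, \eqref{Gexp} holds uniformly for bounded $x$. Inverting it, as in \citet{ghosh}, gives the influence function $\phi/f(q)$.

For $\hat q_{\rm known}$, we use the identity
\begin{equation}\label{ratio}
\frac na\,S=\frac S\pi+\Big(n-\frac a\pi\Big)\frac Sa .
\end{equation}
Apply it in each baseline stratum, with $\pi=\pi_0$ and with $S$ the sum of $\pi_0W_i\one_{\Yt_i>q+x/\sqrt N}$ over the stratum. Here $n-a/\pi_0=O_P(\sqrt N)$ and $S/a\to m_0$ in probability. So \eqref{Gexp} also holds for the function $\hat G$ that defines $\hat q_{\rm known}$.

\emph{Step 6: the estimator $\hat\mu_{\rm known}$.} Only histories of positive probability contribute. At such a history at visit $k\ge1$, put $S=R+nu_k$ and $S^+=X+au_{k+1}$. At visit $0$, put $S^+=X+au_1$ and $S=nS^+/a$. With probability tending to one, $N\hat\mu_{\rm known}$ is the sum of $S$ over the baseline strata.

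At visit $K$, $S^+$ is the total utility of those who continue. At visit $k<K$, it is the sum of $S(h')$ over extensions $h'$, plus $u_{k+1}$ for each continuing participant with $T=k+1$. We claim that
\begin{equation}\label{lin}
S=\frac{S^+}{\pi_k}+\Big(n-\frac a{\pi_k}\Big)z_k+o_P(\sqrt N).
\end{equation}
Unrolling this recursion gives $N\hat\mu_{\rm known}=\sum_i\Psi(O_i)+o_P(\sqrt N)$, which is what Step 5 requires.

We prove \eqref{lin} by backward induction. By the claim at later visits, $S^+$ is, up to $o_P(\sqrt N)$, a sum of $a$ independent bounded terms with mean $m_k$. Hence $X/a\to m_k-u_{k+1}$ in probability. For $k=0$, \eqref{lin} follows from \eqref{ratio}. If $k\ge1$ and $\delta_k=0$, then $R=X/\pi_k$ and $z_k=u_k$, so \eqref{lin} holds exactly.

Suppose that $k\ge1$ and $\delta_k>0$. Put $x_0=\max(\delta_ka,\omega X)$ and $D=\delta_kX(b-\omega a)$, so that
\[
\delta_kbX=(\delta_ka)(\omega X)+D\le x_0^2+D .
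\]
At $x=x_0$, the objective in \eqref{rec} equals $\delta_ka+\omega X+D/x_0$. Its infimum is smaller only if $\delta_kbX>x_0^2$. In that case it is smaller by
\[
\frac{(\sqrt{\delta_kbX}-x_0)^2}{x_0}\le\frac{D^2}{4x_0^3}.
\]
This is $O_P(1)$, because $x_0\ge\delta_ka$ is of order $N$ and $b-\omega a=n-a/\pi_k=O_P(\sqrt N)$. Consequently
\[
R=n\delta_k+\frac X{\pi_k}+\Big(n-\frac a{\pi_k}\Big)\min\Big(\frac Xa,\frac{\delta_k}\omega\Big)+O_P(1).
\]
Since $\delta_k/\omega=\kappa_k-u_{k+1}$, the minimum converges in probability to $z_k-u_{k+1}$. Substituting $X=S^+-au_{k+1}$ gives \eqref{lin}. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}: composite means}

Write $\lambda_k=\bar u-u_k$, so that $\lambda_1\ge\dots\ge\lambda_{K+1}\ge0$.

\emph{Necessity.} Suppose that $\lambda_{k+1}>\varepsilon_k\lambda_k$ for some $1\le k\le K$. Choose $0<x<1-\varepsilon_k$ with $\lambda_k(\varepsilon_k+x)<\lambda_{k+1}$. Define $P$ with constant covariates, and with everyone treated before visit $k$ and alive at that visit.
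\begin{itemize}
\item A fraction $\varepsilon_k$ is always treated and survives with utility $\bar u$.
\item A fraction $x$ is treated at visit $k$ and has $T=k+1$.
\item The rest stop treatment at visit $k$.
\end{itemize}
Obtain $P'\preceq P$ by giving the second group $T=k$. The propensity score at visit $k$ is $\varepsilon_k+x$ under $P$ and $\varepsilon_k/(1-x)$ under $P'$. All other adherent propensity scores equal $1$, so both laws are in the model. But
\[
\bar u-\mu(P')=\lambda_kx<\frac{\lambda_{k+1}x}{\varepsilon_k+x}=\bar u-\mu(P).
\]
By \eqref{order}, no death-monotone estimator is consistent at both.

\emph{Sufficiency.} Assume \eqref{disc}. For an adherent history $h$ at visit $k$, let $w(h)=\min(n/a,1/\varepsilon_k)$, with $w(h)=1/\varepsilon_k$ if $a=0$. Define $\Lambda(h)=w(h)\Lambda^+(h)$ recursively. At visit $K$, $\Lambda^+(h)$ is the sum of $\bar u-U_i$ over those who continue. At visit $k<K$, it is the sum of $\Lambda(h')$ over adherent extensions $h'$, plus $\lambda_{k+1}$ for each continuing participant with $T=k+1$. Then
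\[
N(\bar u-\hat\mu_{\rm est})=\sum_{h\text{ at visit }0}\Lambda(h).
\]
Backward induction gives $0\le\Lambda^+(h)\le\lambda_{k+1}a$ and $0\le\Lambda(h)\le\lambda_{k+1}n$.

We claim that, for $k\ge1$, adding one record with $H_k=h$ raises $\Lambda(h)$ by at most $\lambda_k$. We use backward induction and consider two cases.
\begin{itemize}
\item The new record has $A_k=0$. Then $\Lambda^+$ is unchanged. If $a=0$, $\Lambda$ remains zero. Otherwise $w$ rises by at most $1/a$, so $\Lambda$ rises by at most $\Lambda^+/a\le\lambda_{k+1}\le\lambda_k$.
\item The new record has $A_k=1$. Then $w$ does not rise. Also $\Lambda^+$ rises by at most $\lambda_{k+1}$: this is immediate if $k=K$ or $T=k+1$, and it is the induction hypothesis otherwise. So $\Lambda$ rises by at most $\lambda_{k+1}/\varepsilon_k\le\lambda_k$.
\end{itemize}

Now replace a record $O^{[k]}$ by $O$, where $O$ has $T>k$. If the participant deviated before visit $k$, the estimate does not change. Otherwise consider the participant's history at visit $k-1$. Its $\Lambda^+$ loses the term $\lambda_k$ and gains at most $\lambda_k$. This follows from the claim if $k\le K$, and from $\bar u-U\le\lambda_{K+1}$ if $k=K+1$. The counts at visits $0,\dots,k-1$ do not change. Hence the estimated loss does not rise, and $\hat\mu_{\rm est}$ is death-monotone.

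At each adherent history of positive probability, $\hat\pi_k\to\max(\pi_k,\varepsilon_k)=\pi_k$, which gives consistency. If all the inequalities $\pi_k>\varepsilon_k$ are strict, then $w=n/a$ at these histories with probability tending to one. Backward induction with \eqref{ratio} gives
\[
\Lambda=\frac{\Lambda^+}{\pi_k}+\Big(n-\frac a{\pi_k}\Big)(\bar u-m_k)+o_P(\sqrt N).
\]
Unrolling this recursion, and using $W+\sum_{k=0}^K(W_{k-1}-W_k)=1$, we obtain
\[
N\hat\mu_{\rm est}=\sum_i\Psi_{\rm eff}(O_i)+o_P(\sqrt N).
\]
\hfill$\square$

\end{document}
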